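\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}
\newenvironment{con}[1]{\renewcommand\thecondition{#1}\condition}{\endcondition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\B}{\mathbb B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\dm}{d_{\mathbb M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{Exp}}

\title{Minimax Fr\'echet Regression with Riemannian Predictors:\\
The Critical Dimension Is Two}
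\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for local Fr\'echet regression reach the Euclidean squared-error rate $n^{-4/(d+4)}$ by restricting how the whole conditional law changes with the $d$-dimensional predictor. Classical regression needs smoothness of the mean only. We determine the minimax exponent under this classical assumption, for predictors on a Riemannian manifold and in the worst case over Hadamard response spaces. It is Euclidean for $d\le2$ and equals $4/(3d)$ for $d\ge3$. For regular fixed designs with $d\ge3$, the risk has exact order $n^{-4/(3d)}$. For random designs, our bounds agree up to a power of $\log n$. The upper bound is attained in every separable Hadamard space by an explicit estimator built from geodesic averages, without domination, entropy conditions or signed weights. The lower bound applies to all estimators, and its exponent is attained on a single compact space. Even affine regression functions have minimax exponent $2/d$ when $d\ge2$.
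\end{abstract}

\section{Introduction}

In many regression problems both variables are geometric objects. The predictor may be a rotation, a direction or a diffusion tensor. The response may be a covariance matrix, a univariate distribution or a phylogenetic tree. Under standard metrics, these three kinds of responses lie in Hadamard spaces, the complete metric spaces of global nonpositive curvature. There the conditional Fr\'echet mean exists and is unique, and one can ask how accurately it can be estimated.

\citet{PM19} introduced local linear Fr\'echet regression. \citet{CM22} obtained uniform rates, and \citet{Sch22} obtained finite-sample bounds. Our starting point is the work of \citet{IJ26}, who carried the method to predictors on a $d$-dimensional Riemannian manifold and recovered the squared-error rate $n^{-4/(d+4)}$ of \citet{Stone80}. These results assume a conditional density that is smooth in the predictor, together with an entropy bound on the response space. Im and Jeon point out that their domination assumption excludes some singular conditional laws, and that they have no lower bound.

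The entropy assumption has since been removed in Hadamard spaces. \citet{Sch26} treats local constant regression when the conditional laws are H\"older continuous in Wasserstein distance. \citet{IK26} obtain the Euclidean second-order rate when the conditional Fr\'echet function is twice differentiable in the predictor, with suitable bounds at all nearby candidate responses. They match this rate by a lower bound on an embedded Gaussian model. Both papers still constrain the way the noise varies with the predictor. For scalar predictors, total variation penalization \citep{LM21} and local geodesic regression \citep{Sch22} provide alternatives under further conditions on the response space.

A real-valued response needs no such constraint: a twice-smooth mean and a bounded conditional variance are enough. Working with a scalar predictor, \citet[Remark~2]{Sch22} suggested that density smoothness is probably an artifact of the proof in the metric setting too. We ask what the optimal rate is when only the regression function is smooth.

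The answer depends on the dimension of the predictor. In the worst case over Hadamard spaces, the minimax squared risk is
\[
 n^{-4/(d+4)+o(1)}\quad\text{for }d\le2,
 \qquad\qquad
 n^{-4/(3d)+o(1)}\quad\text{for }d\ge3 .
\]
For predictors in $\mathrm{SO}(3)$ the exponent falls from $4/7$ to $4/9$. For $3\times3$ diffusion tensors it falls from $2/5$ to $2/9$.

Three results make up this answer. First, we give an estimator that attains these rates in every separable Hadamard space, with constants that do not depend on the space. It uses only points on geodesics between pairs of points, so no Fr\'echet objective has to be minimized. Second, we prove that no estimator has a better exponent. The proof rests on a reflection lemma, which turns convex sets containing the sample into indistinguishable alternatives. Third, we show that the curse of dimensionality persists for affine regression functions, whose exponent is $2/d$ for $d\ge2$.

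Several ingredients are borrowed. The estimator combines the inductive mean of \citet{Sturm03} with iterated geodesic averaging, in the spirit of the nonlinear Markov operators of \citet{Sturm05}. Its analysis uses replace-one stability, which \citet{Esc24} and \citet{BS25} applied to Fr\'echet means. The uniform version uses the selection rule of \citet{HS16}, as do \citet{IK26}. The reflection lemma adapts the reflection-group construction of \citet{Davis83} and is related to the unfolding of billiards by \citet{BFK98}. It relies on the finite groups of \citet{Otto12}.

Section~\ref{sec:prelim} collects the geometric background. Section~\ref{sec:est} defines the model and the estimators, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses what remains open. The appendices contain the proofs.

\section{Preliminaries on Riemannian and Hadamard Geometry}\label{sec:prelim}

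\subsection{Normal Coordinates}

Let $\cM$ be a smooth, connected, complete Riemannian manifold of dimension $d$ without boundary. Fix a nonempty compact set $\cK\subset\cM$ and a number $\rho>0$ smaller than the infimum of the injectivity radius on $\cK$. Let $\cK^\rho$ be the closed $\rho$-neighborhood of $\cK$. If $\cM$ is compact, one may take $\cK=\cM$.

For $x\in\cK$, an orthonormal basis identifies $T_x\cM$ with $\R^d$. We use the chart $\Exp_x$ on the cube $[-r_0,r_0]^d$, where $r_0:=\rho/(4\sqrt d)$. The basis is chosen measurably in $x$, and all bounds hold for every such choice. The symbol $\|\cdot\|$ denotes the Euclidean norm.

\subsection{Hadamard Spaces}

A complete metric space $(\M,\dm)$ is a \emph{Hadamard space} if any two points have a midpoint satisfying \eqref{eq:cat} below with $s=1/2$. Geodesics are then unique. Write $[y_0,y_1]_s$ for the point at fraction $s\in[0,1]$ of the way from $y_0$ to $y_1$. For all points of $\M$,
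\begin{gather}
 \dm^2([y_0,y_1]_s,z)\le(1-s)\dm^2(y_0,z)+s\,\dm^2(y_1,z)-s(1-s)\dm^2(y_0,y_1),\label{eq:cat}\\
 \dm([y_0,y_1]_s,[z_0,z_1]_s)\le(1-s)\dm(y_0,z_0)+s\,\dm(y_1,z_1),\label{eq:conv}\\
 \dm^2(y,z')+\dm^2(y',z)-\dm^2(y,z)-\dm^2(y',z')\le2\,\dm(y,y')\,\dm(z,z').\label{eq:quad}
\end{gather}
If $\M$ is separable, a random point $Y$ with a finite second moment has a unique Fr\'echet mean $m$, and
\begin{equation}\label{eq:var}
 \E\,\dm^2(Y,z)\ge\E\,\dm^2(Y,m)+\dm^2(m,z),\qquad z\in\M .
\end{equation}
These facts are in \citet[Sections~2 and~4]{Sturm03}.

Products and closed convex subsets of Hadamard spaces are Hadamard. By Reshetnyak's theorem, so is the result of gluing two Hadamard spaces along isometric closed convex subsets \citep[Theorem~II.11.1]{BH99}. By uniqueness of geodesics, the fixed-point set of a $1$-Lipschitz self-map is closed and convex. A \emph{finite CAT(0) complex} is a Hadamard space glued from finitely many Euclidean simplices.

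\subsection{Iterated Geodesic Averages}

Let $q_1,\dots,q_J$ be positive weights with sum one. Put $\bar y_1:=y_1$ and $\bar y_j:=[\bar y_{j-1},y_j]_{q_j/(q_1+\dots+q_j)}$, and define $\bigoplus_jq_jy_j:=\bar y_J$. Repeated use of \eqref{eq:conv} gives
\begin{equation}\label{eq:avg}
 \dm\Bigl(\bigoplus\nolimits_jq_jy_j,\ \bigoplus\nolimits_jq_jz_j\Bigr)\le\sum\nolimits_jq_j\,\dm(y_j,z_j).
\end{equation}

\section{Problem Setting and Estimators}\label{sec:est}

\subsection{Problem Setting}

Let $\M$ be a separable Hadamard space with a reference point $y_\circ$. Let $P=(P_x)$ be a Markov kernel from $\cM$ to $\M$. Given the predictors $X^{(1)},\dots,X^{(n)}$, the responses $Y^{(i)}$ are independent with laws $P_{X^{(i)}}$. We estimate
\[
 m_\oplus(x):=\operatorname*{arg\,min}_{y\in\M}\int\dm^2(\omega,y)\,P_x(\mathrm d\omega)
\]
on $\cK$. The design satisfies one of the following two conditions, with constants $0<c_f\le C_f<\infty$.

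\begin{con}{D1}\label{D1}
The predictors are i.i.d.\ with a density $f$ relative to Riemannian volume, and $c_f\le f\le C_f$ on $\cK^\rho$.
\end{con}

\begin{con}{D2}\label{D2}
The predictors are deterministic and at least $c_fn^{-1/d}$ apart. Every point of $\cK^\rho$ is within $C_fn^{-1/d}$ of one of them.
\end{con}

On the response side we fix $\sigma,L>0$ and impose two conditions.

\begin{con}{M1}\label{M1}
For $x\in\cK^\rho$, the law $P_x$ has a finite second moment, and $\int\dm^2(\omega,m_\oplus(x))\,P_x(\mathrm d\omega)\le\sigma^2$.
\end{con}

\begin{con}{M2}\label{M2}
On $\cK^\rho$, the map $m_\oplus$ is $L$-Lipschitz and $\dm(m_\oplus,y_\circ)\le L$. Whenever the segment $\{\Exp_x(sv):|s|\le1\}$ lies in $\cK^\rho$,
\begin{equation}\label{eq:smooth}
 \dm\bigl(m_\oplus(x),\,[m_\oplus(\Exp_x(-v)),m_\oplus(\Exp_xv)]_{1/2}\bigr)\le L\|v\|^2 .
\end{equation}
\end{con}

Inequality \eqref{eq:smooth} bounds second differences along geodesics. For a real response, Condition~\ref{M2} is the usual H\"older condition of order two. It also holds, for some $L$, for every $C^2$ map into a Hadamard manifold. The laws $P_x$ may be mutually singular and need not depend continuously on $x$.

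\subsection{Geodesic Averaging Estimator}

For real responses, the following scheme is a discretized heat equation in which the solution is repeatedly pulled toward the data. Its important feature is that a response acts only on the fitted value at its own predictor. The variance inequality \eqref{eq:var} then applies without any comparison of different conditional laws.

Fix $x\in\cK$ and a bandwidth $h$. Set
\[
 \eps:=c_0n^{-1/d},\qquad \gamma:=\eps^2/h^2,\qquad T:=\lceil\gamma^{-1}(\log n)^2\rceil .
\]
Let $\Gamma:=\{a\in\eps\mathbb Z^d:\|a\|_\infty\le r_0-\eps\}$. The \emph{cell} of $a\in\Gamma$ is $\{z:\|z-a\|_1<\eps/2\}$, so distinct cells are disjoint. Call $a$ \emph{occupied} if its cell contains the normal coordinates of a predictor. Under Condition~\ref{D1}, $c_0>0$ is arbitrary. Under Condition~\ref{D2}, we take it large enough that every $a\in\Gamma$ is occupied.

For occupied $a$, take the observation of smallest index in the cell. Let $Z_a$ be its coordinate vector and $Y_a$ its response, and put $\xi_a:=(Z_a-a)/\eps$. For unoccupied $a$, put $\xi_a:=0$. For $b\in\{-1,1\}^d$, listed in a fixed order, define $q^\pm_{a,b}:=2^{-d}(1\pm b^\top\xi_a)$. Each of these two families sums to one, and
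\begin{equation}\label{eq:weights}
 q^\pm_{a,b}\ge2^{-d-1},\qquad q^+_{a,b}+q^-_{a,b}=2^{1-d},\qquad
 \sum\nolimits_bq^\pm_{a,b}\,(a+\eps b)=a\pm\eps\xi_a .
\end{equation}
Thus they are positive local linear weights for $Z_a$ and for its reflection through $a$.

Start from $u_0\equiv y_\circ$, and keep $u_t=y_\circ$ outside $\Gamma$. For $a\in\Gamma$, put $u_t^\pm(a):=\bigoplus_bq^\pm_{a,b}\,u_t(a+\eps b)$ and
\begin{equation}\label{eq:update}
 u_{t+1}(a):=
 \begin{cases}
 \bigl[\,[u_t^+(a),Y_a]_\gamma\,,\ u_t^-(a)\bigr]_{1/2},& a\text{ occupied},\\
 u_t^+(a),&\text{otherwise}.
 \end{cases}
\end{equation}
The estimator is $\hat m_h(x):=u_T(0)$. It requires $O(nT)$ evaluations of points on geodesics.

\subsection{Estimator for Uniform Loss}

Under Condition~\ref{D1}, form $J:=\lceil8(d+2)\log n\rceil$ disjoint blocks of $n':=\lfloor n/J\rfloor$ observations. Take a $1/n$-net of $\cK$ with $O(n^d)$ points, and compute the $J$ block estimates at each net point. Assign to each estimate the radius of the smallest closed ball around it that contains more than half of the estimates. Keep an estimate with the smallest radius. Let $\hat m^{\rm U}(x)$ be the value kept at a net point nearest to $x$.

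\section{Asymptotic Theory}\label{sec:theory}

Constants $c,C>0$, and the meaning of ``sufficiently large $n$'', may depend on $\cM$, $\cK$, $\rho$, $c_f$, $C_f$ and $c_0$. They may also depend on $L$ and $\sigma$ in bounds that do not display these parameters. They never depend on $\M$ or $P$. Table~\ref{tab:rates} defines the rates used below.

\begin{table}[ht]
\centering
\caption{Lower and upper rates for the squared risk.}\label{tab:rates}
\small
\begin{tabular}{lllll}
\toprule
Dimension & Design & Lower rate $\underline r_n$ & Upper rate $\overline r_n$ & Bandwidth $h_n$\\
\midrule
$d=1$ & \ref{D1} or \ref{D2} & $n^{-4/5}$ & $n^{-4/5}$ & $n^{-1/5}$\\
$d=2$ & \ref{D1} or \ref{D2} & $n^{-2/3}$ & $(\log n/n)^{2/3}$ & $(\log n/n)^{1/6}$\\
$d\ge3$ & \ref{D2} & $n^{-4/(3d)}$ & $n^{-4/(3d)}$ & $n^{-1/(3d)}$\\
$d\ge3$ & \ref{D1} & $n^{-4/(3d)}(\log n)^{-(2d-4)/(3d)}$ & $n^{-4/(3d)}$ & $n^{-1/(3d)}$\\
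\bottomrule
\end{tabular}
\end{table}

\subsection{Pointwise Convergence Rate}

\begin{con}{B1}\label{B1}
We have $\eps(\log n)^2\le h\le(\log n)^{-3}$.
\end{con}

Define the effective sample size
\[
 N_h:=\begin{cases}nh,&d=1,\\ nh^2/\log(nh^2),&d=2,\\ (nh^d)^{2/d},&d\ge3.\end{cases}
\]

\begin{theorem}[Pointwise convergence rate]\label{thm:upper}
Let Conditions~\ref{M1}, \ref{M2} and \ref{B1} hold, together with \ref{D1} or \ref{D2}. For all sufficiently large $n$,
\[
 \sup_{x\in\cK}\E\,\dm^2(\hat m_h(x),m_\oplus(x))\le C\Bigl(L^2h^4+\frac{\sigma^2}{N_h}\Bigr).
\]
For $h=h_n$, the right-hand side is of order $\overline r_n$.
\end{theorem}

\begin{remark}[Why dimension two]
The scheme collects information along a random walk of step $\eps$ that runs for about $(h/\eps)^2$ steps. The quantity $N_h$ is the order of the number of distinct sites visited by such a walk \citep{DE51}. For $d\le2$, the walk sees the $nh^d$ observations in the window, up to a logarithmic factor. For $d\ge3$ it is transient and sees polynomially fewer. Theorem~\ref{thm:minimax} shows that the resulting loss in the exponent cannot be avoided by any method.
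\end{remark}

\subsection{Uniform Convergence Rate}

\begin{theorem}[Uniform convergence rate]\label{thm:uniform}
Let Conditions~\ref{D1}, \ref{M1} and \ref{M2} hold, and use the bandwidth $h_{n'}$ in each block. For all sufficiently large $n$, with probability at least $1-Cn^{-2}$,
\[
 \sup_{x\in\cK}\dm^2(\hat m^{\rm U}(x),m_\oplus(x))\le C\,\overline r_{n'} .
\]
For $d\ge3$, the uniform error in distance is therefore $O_{\P}\{(\log n/n)^{2/(3d)}\}$.
\end{theorem}

No VC-type condition on the predictor geometry is required.

\subsection{Minimax Rate}

Fix a design and a probability measure $\nu$ on $\cK$. A point mass $\nu$ gives the pointwise risk. Let $\mathcal P(\M)$ be the class of kernels satisfying Conditions~\ref{M1} and \ref{M2}, and put
\[
 \mathcal R_n(\M):=\inf_{\hat m}\sup_{P\in\mathcal P(\M)}\int\E\,\dm^2(\hat m(x),m_\oplus(x))\,\nu(\mathrm dx),
 \qquad
 \mathcal R_n^*:=\sup_{(\M,y_\circ)}\mathcal R_n(\M).
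\]
The last supremum is over separable Hadamard spaces. The infimum is over all estimators, which may use full knowledge of $\M$, $L$, $\sigma$ and the design distribution.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Under Condition~\ref{D1} or \ref{D2}, for all sufficiently large $n$,
\[
 c\,\underline r_n\le\mathcal R_n^*\le C\,\overline r_n .
\]
In particular, $\mathcal R_n^*=n^{-4/\max\{d+4,\,3d\}+o(1)}$. Under Condition~\ref{D2} with $d\ge3$,
\[
 \mathcal R_n^*\asymp(L\sigma^2)^{2/3}\,n^{-4/(3d)} .
\]
The lower bounds hold already for finite CAT(0) complexes.
\end{theorem}

The noise in the lower bound is bounded, homoscedastic and symmetric. For $x\in\cK^\rho$, the response is a random endpoint of a geodesic of length $2\sigma$ with midpoint $m_\oplus(x)$. The bound also holds in probability: for every $x\in\cK$ and every estimator, some model has squared error at least $c\,\underline r_n$ with probability at least $1/4$. Hence the exponent in Theorem~\ref{thm:uniform} is optimal too.

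The complexes depend on $n$, but one space suffices for the exponent.

\begin{corollary}[One compact response space]\label{cor:compact}
Let $d\ge3$, and let Condition~\ref{D1} or \ref{D2} hold. There is a compact Hadamard space $\M^*$, not depending on $n$, such that $\mathcal R_n(\M^*)=n^{-4/(3d)+o(1)}$.
\end{corollary}

In $\M^*$, Fr\'echet means are unique and have the quadratic margin \eqref{eq:var}. For Euclidean predictors, the Euclidean rate holds in this same space under the conditions of \citet{IK26}. Their smoothness assumption on the conditional Fr\'echet function therefore cannot be replaced by smoothness of its minimizer.

\subsection{Affine Regression Functions}

Let $\cM=\R^d$. Call $m_\oplus$ \emph{affine} if the left-hand side of \eqref{eq:smooth} always vanishes. Define $\mathcal R_n^{\rm aff}$ as $\mathcal R_n^*$, but with affine regression functions only. For Hilbert-valued responses this is multiple linear regression, with risk of order $1/n$.

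\begin{theorem}[Affine regression]\label{thm:affine}
Let $d\ge2$, and let Condition~\ref{D1} or \ref{D2} hold. For all sufficiently large $n$,
\[
 c\,n^{-2/d}(\log n)^{-1+2/d}\le\mathcal R_n^{\rm aff}\le C\,n^{-2/d}(\log n)^7 .
\]
\end{theorem}

For $d\ge5$, even affine regression in Hadamard spaces is thus harder than nonparametric twice-smooth regression on the real line.

\section{Discussion and Future Work}\label{sec:disc}

Under the classical assumptions, the Euclidean exponent extends to all Hadamard response spaces precisely when the predictor has dimension at most two. In higher dimension, a window containing $N$ observations is worth about $N^{2/d}$ of them in the worst case.

The exponent is determined in every dimension, but some logarithmic factors are not. The bounds in Theorem~\ref{thm:minimax} differ by at most $(\log n)^{2/3}$ when $d=2$, and also for random designs with $d\ge3$. We have not optimized the logarithms in Theorems~\ref{thm:uniform} and \ref{thm:affine}.

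The hard complexes are singular and very large, and we do not claim that $\M^*$ satisfies the local entropy conditions of \citet{IJ26}. A particular response space may allow a faster rate, as Hilbert spaces do. The rates for phylogenetic tree spaces with many leaves, for positively curved responses, and for smoothness between one and two are not settled here.

\appendix
\section*{Appendix}

\section{Auxiliary Geometric Results}

\subsection{Second-order accuracy of geodesic averages}

Fix $x\in\cK$, and write $\mu:=m_\oplus\circ\Exp_x$ on $[-r_0,r_0]^d$.

\begin{lemma}[Interpolation]\label{lem:interp}
Under Condition~\ref{M2}, there is $\Lambda\le CL$ with the following property. For points $z_j\in[-r_0,r_0]^d$, positive weights $q_j$ with sum one, and $\bar z:=\sum_jq_jz_j$,
\[
 \dm\Bigl(\bigoplus\nolimits_jq_j\mu(z_j),\,\mu(\bar z)\Bigr)\le\Lambda\sum\nolimits_jq_j\|z_j-\bar z\|^2 .
\]
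If $\cM=\R^d$ and $m_\oplus$ is affine, one can take $\Lambda=0$.
\end{lemma}

\begin{proof}
Let $z,z'$ lie in the cube. Their images are within $\rho/4$ of $x$, so a minimizing geodesic between them stays within $\rho/2$ of $x$. By compactness, normal coordinates on these balls are uniformly bi-Lipschitz and have uniformly bounded Christoffel symbols. The geodesic equation therefore places the coordinates of the midpoint within $C\|z-z'\|^2$ of $(z+z')/2$. Condition~\ref{M2} gives
\[
 \dm\bigl(\mu(\tfrac{z+z'}2),[\mu(z),\mu(z')]_{1/2}\bigr)\le\tfrac\Lambda4\|z-z'\|^2,
\]
with $\Lambda$ as stated. Together with \eqref{eq:conv}, this shows that
\[
 s\mapsto\dm\bigl(\mu((1-s)z+sz'),[\mu(z),\mu(z')]_s\bigr)-\Lambda s(1-s)\|z-z'\|^2
\]
is midpoint convex on $[0,1]$. It is continuous and vanishes at both ends, so it is nonpositive. This is the claim for two points.

Now add a point $z$ with weight $s$ to a configuration with mean $\bar z$, variance $V$ and error at most $\Lambda V$. By \eqref{eq:conv} and the two-point case, the new error is at most $\Lambda\{(1-s)V+s(1-s)\|\bar z-z\|^2\}$. The expression in braces is the new variance.
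\end{proof}

\subsection{Reflection in a family of convex sets}

We use two external results. For a subset $I$ of a group $G$, let $G[I]$ be the subgroup it generates.

\medskip\noindent\textbf{(O)} \citep{Otto12}; see also \citet[Sections~3 and~5]{Otto20}. For every finite set $E$ and every $N\ge2$, there is a finite group $G$, generated by the elements of $E$ as distinct nontrivial involutions, with the following property. If $2\le q\le N$, and $g_i\in G$ and $I_i\subset E$ satisfy $g_{i+1}\in g_iG[I_i]$ for all $i\in\mathbb Z/q\mathbb Z$, then
\begin{equation}\label{eq:otto}
 g_iG[I_{i-1}\cap I_i]\ \cap\ g_{i+1}G[I_i\cap I_{i+1}]\ne\emptyset\qquad\text{for some }i .
\end{equation}
Such a group is called $N$-acyclic. The case $q=2$ gives
\begin{equation}\label{eq:inter}
 G[I]\cap G[I']=G[I\cap I'],\qquad I,I'\subset E .
\end{equation}

\noindent\textbf{(B)} \citep[Theorems~I.7.19, I.7.21 and I.7.28]{BH99}. Consider a connected Euclidean simplicial complex with finitely many isometry types of simplices. It is a complete geodesic space. Any two points at distance at most $\ell$ are joined by a geodesic consisting of at most $N_0$ segments, each lying in a simplex. The number $N_0$ depends only on $\ell$ and the list of isometry types.

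\begin{lemma}[Reflection]\label{lem:reflect}
Let $\B$ be a finite CAT(0) complex, and let $(C_e)_{e\in E}$ be finitely many convex subcomplexes with a common point $o$. There exist a finite group $G$ containing the elements of $E$ as nontrivial involutions, a finite CAT(0) complex $\M$, and isometric embeddings $\iota_g:\B\to\M$, $g\in G$, with the following properties. The embeddings agree at $o$, and their images cover $\M$. For all $g\in G$, $e\in E$ and $b\in\B$,
\[
 \iota_g=\iota_{ge}\ \text{ on }C_e,\qquad \dm(\iota_gb,\iota_{ge}b)\ge2\,d_\B(b,C_e).
\]
\end{lemma}

\begin{proof}
\emph{Construction.} After a barycentric subdivision, each $C_e$ contains every simplex whose vertices it contains. Put $I(b):=\{e:b\in C_e\}$. For a $2$-acyclic group $G$, let $\M$ be the quotient of $G\times\B$ in which $(g,b)$ and $(g',b)$ are identified exactly when $g^{-1}g'\in G[I(b)]$. Let $\iota_gb$ be the class of $(g,b)$, and call $\iota_g\B$ a \emph{chamber}. By \eqref{eq:inter}, two simplices meet in the face spanned by their common vertices. So $\M$ is a finite simplicial complex with the same types of simplices as $\B$.

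The maps $\iota_g$ and the folding map $\pi(\iota_gb):=b$ are $1$-Lipschitz. Hence each $\iota_g$ is an isometric embedding. All of them agree at $o$, so $\operatorname{diam}\M\le2\operatorname{diam}\B$. By (B), any two points are joined by a geodesic with at most $N_0$ segments, where $N_0$ \emph{does not depend on $G$}. We now choose $G$ to be $3N_0$-acyclic.

\emph{Edges.} If $z$ and $z'$ lie in $\iota_g\B$, call the geodesic between them in that chamber their \emph{edge}. It does not depend on the chamber. Indeed, if both points also lie in $\iota_{g'}\B$, then $g^{-1}g'\in G[I(\pi z)\cap I(\pi z')]$ by \eqref{eq:inter}. By convexity of the sets $C_e$, this subgroup is contained in $G[I(b)]$ for every $b$ on the geodesic from $\pi z$ to $\pi z'$.

\emph{Lifting.} Consider a closed chain of $q$ edges with vertices $z_i$, $i\in\mathbb Z/q\mathbb Z$, where $3\le q\le3N_0$. We claim that it is the image, under a $1$-Lipschitz map from some Hadamard space to $\M$, of a closed chain of geodesic segments of the same lengths.

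Choose $g_i$ with $z_{i-1},z_i\in\iota_{g_i}\B$, and put $I_i:=I(\pi z_i)$. Then $g_{i+1}\in g_iG[I_i]$. Take $i$ and an element $g$ of the intersection in \eqref{eq:otto}. The chamber $\iota_g\B$ contains $z_{i-1}$, $z_i$ and $z_{i+1}$. This proves the claim for $q=3$.

For $q>3$, delete $z_i$ and lift the shorter chain by induction. Glue a copy of $\iota_g\B$ to the lifting space along the edge from $z_{i-1}$ to $z_{i+1}$. The result is Hadamard by Reshetnyak's theorem. The two maps to $\M$ agree on the edge, so they combine to a $1$-Lipschitz map. This proves the claim.

\emph{Curvature.} Fix $y_0,y_1\in\M$ and a geodesic between them with at most $N_0$ edges. Let $y$ be its midpoint. Given $z\in\M$, join it to $y_0$ and $y_1$ by geodesics of the same kind, and lift the resulting triangle. Each lifted side is a geodesic, because a $1$-Lipschitz map takes it to a geodesic of the same length. Apply \eqref{eq:cat} with $s=1/2$ to the lifted triangle and map back. This gives the same inequality for $y_0,y_1,y,z$. Hence $\M$ is Hadamard.

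\emph{Separation.} The identity $\iota_g=\iota_{ge}$ on $C_e$ holds by construction. Let $z_0,\dots,z_q$ be the vertices of a geodesic chain from $\iota_gb$ to $\iota_{ge}b$. Following the chambers along the chain gives $e\in G[I(\pi z_0)]\cdots G[I(\pi z_q)]$. If no $\pi z_i$ lay in $C_e$, we would have $e\in G[E\setminus\{e\}]\cap G[\{e\}]=\{1\}$, which is impossible. So the folded path travels from $b$ to $C_e$ and back, and its length is at least $2d_\B(b,C_e)$.
\end{proof}

\subsection{A complex with small convex hulls}\label{sec:base}

Fix positive integers $D,Q,k$, an angle $w\in(0,1]$ and a radius $R>0$. Let $\Pi$ be the \emph{fan} obtained by gluing closed planar sectors $\Sigma_0,\dots,\Sigma_{Q-1}$ of angle $w$ in a row along their boundary rays. It is a Hadamard space, and its total angle may exceed $2\pi$. In polar coordinates $(r,\varphi)$, with $0\le\varphi\le Qw$, define
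\[
 \psi(r,\varphi):=r\cos\bigl(\varphi-(j+\tfrac12)w\bigr)\qquad\text{on }\Sigma_j .
\]
This function is continuous, and it is linear with unit gradient on each sector.

Let $\mathcal A:=\{0,\dots,Q-1\}^D\times\{1,\dots,2n^2\}$. For a label $\alpha=(j,i)\in\mathcal A$, put $\Sigma_\alpha:=\prod_{l=1}^D\Sigma_{j_l}\subset\Pi^D$. Call $(j,i)$ and $(j',i')$ \emph{adjacent} if $\|j-j'\|_\infty\le1$. Let $\widehat\B$ consist of the points $(p,t)\in\Pi^D\times\R^{\mathcal A}$ such that
\[
 \text{the labels in }\operatorname{supp}t\text{ are pairwise adjacent,}\qquad
 p\in\Sigma_\alpha\ \text{ for all }\alpha\in\operatorname{supp}t .
\]
This is a finite union of polyhedral cones, and we give it the induced length metric. The regression function will lie in $\Pi^D$, and $t$ will carry the noise. Put
\[
 \B:=\{(p,t)\in\widehat\B:\ \max\nolimits_l\psi(p_l)\le R,\ \|t\|_1\le\sigma\}.
\]

A \emph{signed set} is a set $S\subset\mathcal A$ with signs $\varsigma_\alpha\in\{-1,1\}$, $\alpha\in S$. Let $\widehat\B_S$ be the part of $\widehat\B$ on which $\varsigma_\alpha t_\alpha\ge0$ for $\alpha\in S$ and $t_\alpha=0$ for $\alpha\notin S$. Call $S$ \emph{sparse} if it contains no $k+1$ pairwise adjacent labels.

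\begin{lemma}[Base complex]\label{lem:base}
The space $\widehat\B$ is Hadamard. Its subsets $\B$ and $\widehat\B_S$, including $\widehat\B_\emptyset=\Pi^D\times\{0\}$, are closed and convex.
\end{lemma}

\begin{proof}
A self-map of a subset of $\Pi^D\times\R^{\mathcal A}$ that is $1$-Lipschitz for the product metric is also $1$-Lipschitz for the induced length metric. We use this repeatedly.

Start from $\Pi^D$ and introduce the coordinates $t_\alpha$ one at a time. Suppose the space $H$ built so far is Hadamard. Introducing $t_\alpha$ glues $H_\alpha\times\R$ to $H$ along
\[
 H_\alpha:=\{(p,t)\in H:\ p\in\Sigma_\alpha,\ t_\beta=0\text{ for all }\beta\text{ not adjacent to }\alpha\}.
\]
Consider the map that replaces $p$ by its nearest point in $\Sigma_\alpha$ and sets those $t_\beta$ to zero. The projection of $\Pi$ onto $\Sigma_j$ takes each neighboring sector into the common boundary ray. So the projection onto $\Sigma_\alpha$ takes $\Sigma_\beta$ into itself whenever $\beta$ is adjacent to $\alpha$. Our map is therefore a $1$-Lipschitz self-map of $H$ with fixed-point set $H_\alpha$. Thus $H_\alpha$ is convex, and Reshetnyak's theorem completes the induction.

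The set $\widehat\B_S$ is the fixed-point set of the map that projects each $t_\alpha$ onto its permitted range. For $\B$, project $t$ onto the $\ell_1$-ball of radius $\sigma$, which does not enlarge its support. In each factor $\Pi$, also project each $\Sigma_j$ onto the triangle $\Sigma_j\cap\{\psi\le R\}$. These sectorwise projections preserve the boundary rays and agree on them. Together they define a $1$-Lipschitz self-map of $\widehat\B$ with fixed-point set $\B$.
\end{proof}

Define
\[
 \Phi(p,t):=\sum_{l=1}^D\psi(p_l)-\frac{w}{10\sqrt k}\|t\|_1,
 \qquad
 C_S:=\bigl\{y\in\B\cap\widehat\B_S:\ \Phi(y)\le(D-\tfrac12)R\bigr\}.
\]

\begin{lemma}[Small convex sets]\label{lem:hull}
If $S$ is sparse, then $C_S$ is convex. Moreover, $d_\B((p,0),C_S)\ge R/(4\sqrt D)$ whenever
\begin{equation}\label{eq:rim}
 \Bigl(1-\frac1{8D}\Bigr)R\le\psi(p_l)\le R,\qquad l=1,\dots,D .
\end{equation}
\end{lemma}

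\begin{proof}
We may assume that all signs are positive. Let $y(\cdot)$ be a geodesic with endpoints in $C_S$. By Lemma~\ref{lem:base}, it stays in $\B\cap\widehat\B_S$ and is a geodesic of $\widehat\B_S$. Suppose that the maximum of $\Phi$ along it exceeds $(D-\frac12)R$. Shift time so that the last maximizer is $0$, and write $y(0)=(p^*,t^*)$. For small $\delta>0$,
\begin{equation}\label{eq:second}
 \Phi(y(\delta))+\Phi(y(-\delta))-2\Phi(y(0))<0 .
\end{equation}

Each $\psi(p^*_l)$ exceeds $R/2$, so no $p_l^*$ is the apex of the fan. Hence the labels in $S^*:=\{\alpha\in S:p^*\in\Sigma_\alpha\}$ are pairwise adjacent, and $|S^*|\le k$. Near $y(0)$, only the coordinates $t_\alpha$ with $\alpha\in S^*$ can be nonzero.

For each $l$ such that $p_l^*$ lies on a boundary ray of a sector, use Cartesian coordinates $r_l$ along that ray and $s_l$ normal to it. In these coordinates,
\[
 \psi(p_l)=r_l\cos(w/2)+|s_l|\sin(w/2).
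\]
Let $s$ be the vector of these normal coordinates. Let $\tau\ge0$ be the vector of those $t_\alpha$, $\alpha\in S^*$, that vanish at $y(0)$. Near $p^*$, each condition $p\in\Sigma_\alpha$ with $\alpha\in S^*$ consists of weak sign conditions on $s$. Thus $\widehat\B_S$ is locally the product of a Euclidean space and a cone $\mathcal C$ in the variables $(s,\tau)$, with its length metric. The cone contains $(0,\tau)$ for every $\tau\ge0$. If it contains $(s,\tau)$, it contains the segment from $(s,\tau)$ to $(0,\tau)$. Locally, $\Phi$ is an affine function on the Euclidean factor plus
\[
 \sin(w/2)\|s\|_1-\frac w{10\sqrt k}\|\tau\|_1 .
\]

The components of a geodesic in a product are constant-speed geodesics. So the Euclidean factor contributes nothing to \eqref{eq:second}. The $\mathcal C$-components $(s^\pm,\tau^\pm)$ of $y(\pm\delta)$ have a common norm $\ell$, and their distance in $\mathcal C$ is $2\ell$. Compare this with the path
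\[
 (s^-,\tau^-)\to(0,\tau^-)\to(0,\tau^+)\to(s^+,\tau^+).
\]
Since $\tau^\pm\ge0$, its middle segment has length at most $\sqrt2\,\ell$. Therefore $\|s^-\|+\|s^+\|\ge(2-\sqrt2)\ell$. Also $\|\tau^\pm\|_1\le\sqrt k\,\ell$. The left-hand side of \eqref{eq:second} is consequently at least
\[
 \bigl\{(2-\sqrt2)\sin(w/2)-w/5\bigr\}\ell\ge0,
\]
because $\sin(w/2)\ge0.47w$ for $w\le1$. This contradiction proves convexity.

Under \eqref{eq:rim}, $\Phi(p,0)\ge(D-\frac18)R$. On each polyhedral piece of the convex set $\widehat\B_S$, at most $k$ coordinates of $t$ are nonzero. So $\Phi$ is Lipschitz on $\widehat\B_S$ with constant at most $(D+w^2/100)^{1/2}\le\frac32\sqrt D$. Dividing $3R/8$ by $\frac32\sqrt D$ gives the distance bound.
\end{proof}

\section{Proof of Pointwise Convergence Rate}

Fix $x\in\cK$. On $\eps\mathbb Z^d$, let $\omega(a):=0$ if $a\in\Gamma$ is unoccupied, and $\omega(a):=1$ otherwise. Define
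\[
 \mathsf P\phi(a):=2^{-d}\sum_{b\in\{-1,1\}^d}\phi(a+\eps b),\qquad
 \mathsf A:=\Bigl(1-\frac{\gamma\omega}4\Bigr)\mathsf P,\qquad
 \mathsf G:=\sup_{a,a'}\sum_{t\ge0}\mathsf A^t(a,a').
\]
The walk with kernel $\mathsf P$ has independent simple random walks as coordinates, so $\mathsf P^t(a,a')\le(t+1)^{-d/2}$. By \eqref{eq:weights},
\begin{equation}\label{eq:kill}
 \tfrac12\bigl\{(1-\gamma)q^+_{a,b}+q^-_{a,b}\bigr\}\le(1-\gamma/4)\,2^{-d}.
\end{equation}

\begin{lemma}[Killed walk]\label{lem:walk}
Under Condition~\ref{B1} and either design condition, there is $c_1\in(0,1)$ with the following property. For sufficiently large $n$, outside a design event of probability at most $n^{-4}$,
\[
 \mathsf A^t1\le2e^{-c_1\gamma t}\quad\text{for all }t\ge0,\qquad \gamma\mathsf G\le C/N_h .
\]
\end{lemma}

\begin{proof}
Put $s:=\lceil(\log n)^3\rceil$. We first show that, outside such an event, $\mathsf P^s\omega\ge p_0/2$ everywhere for a constant $p_0\in(0,1]$. Under Condition~\ref{D2}, $\omega\equiv1$ and there is nothing to prove.

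Under Condition~\ref{D1}, the cell of $a$ has probability $\pi_a\ge c/n$. Hence $\E\omega(a)\ge p_0:=1-e^{-c}$. A given collection of cells is empty with probability $(1-\sum\pi_a)^n\le\prod(1-\pi_a)^n$. Expanding the product $\prod_a\{1+(e^{\lambda_a}-1)(1-\omega(a))\}$ now gives
\[
 \E\,e^{\sum_a\lambda_a(1-\omega(a))}\le\prod\nolimits_a\E\,e^{\lambda_a(1-\omega(a))},\qquad\lambda_a\ge0 .
\]
So Hoeffding's bound applies to the lower tail of $\mathsf P^s\omega(a)$. Since $\sum_{a'}\mathsf P^s(a,a')^2\le s^{-1/2}$,
\[
 \P\{\mathsf P^s\omega(a)<p_0/2\}\le\exp(-p_0^2s^{1/2}/2).
\]
Only $O(n)$ nodes lie within $s$ steps of $\Gamma$, and $\mathsf P^s\omega=1$ at all other nodes. A union bound proves the assertion.

On the good event, put $\gamma':=\gamma/4$, $\chi:=\sum_{t=0}^{s-1}\mathsf P^t\omega$ and $\phi:=1-\gamma'\chi$. Condition~\ref{B1} gives $\gamma\le(\log n)^{-4}$. For large $n$ we thus have $\gamma's\le p_0/4$ and $\frac12\le\phi\le1$. Since $\omega+\mathsf P\chi=\chi+\mathsf P^s\omega$,
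\[
 \mathsf A\phi=(1-\gamma'\omega)(1-\gamma'\mathsf P\chi)\le\phi-\gamma'\mathsf P^s\omega+\gamma'^2s\le(1-\gamma'p_0/4)\phi .
\]
Iteration gives the first bound, with $c_1=p_0/16$. Splitting $\mathsf A^t$ into two halves and using $\mathsf A\le\mathsf P$ entrywise yields
\[
 \mathsf A^t(a,a')\le2e^{-c_1\gamma t/2}(\lfloor t/2\rfloor+1)^{-d/2}.
\]
The sum over $t$ is $O(\gamma^{-1/2})$ for $d=1$, $O(\log(1/\gamma))$ for $d=2$, and $O(1)$ for $d\ge3$. Since $\gamma^{-1}\asymp n^{2/d}h^2$, the second bound follows.
\end{proof}

Let $\E_X$ denote expectation given the design, and recall that $\mu=m_\oplus\circ\Exp_x$. By \eqref{eq:conv} and \eqref{eq:avg}, each $\dm(u_t(a),y_\circ)$ is at most a weighted sum of the distances $\dm(Y_{a'},y_\circ)$. The weights are nonnegative, depend only on the design, and sum to at most one. Thus, for every design and every node $a$ in the cube,
\begin{equation}\label{eq:crude}
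 \mathcal E_t(a):=\E_X\dm^2(u_t(a),\mu(a))\le(\sigma+2L)^2 .
\end{equation}

\begin{lemma}[One data step]\label{lem:step}
Let $a$ be occupied, and put $U:=u_t^+(a)$. Then
\[
 \E_X\dm^2([U,Y_a]_\gamma,\mu(Z_a))\le(1-\gamma)\,\E_X\dm^2(U,\mu(Z_a))+3\gamma^2\mathsf G\sigma^2 .
\]
\end{lemma}

\begin{proof}
Replace $Y_a$ by a conditionally independent copy $Y_a'$, and mark the resulting iterates by primes. Put $\Delta:=\dm(Y_a,Y_a')$ and $\delta_t(\cdot):=\dm(u_t(\cdot),u_t'(\cdot))$. Then $\delta_0=0$, and \eqref{eq:conv}, \eqref{eq:avg} and \eqref{eq:kill} give
\[
 \delta_{t+1}\le\mathsf A\delta_t+\tfrac12\gamma\Delta\,\mathbf 1_{\{a\}} .
\]
Hence $\delta_t\le\gamma\mathsf G\Delta/2$ everywhere, and so $\dm(U,U')\le\gamma\mathsf G\Delta/2$.

Exchanging $Y_a$ and $Y_a'$ exchanges $U$ and $U'$ and preserves the joint law. By \eqref{eq:quad} and $\E_X\Delta^2\le4\sigma^2$,
\[
 \E_X\dm^2(U,Y_a')-\E_X\dm^2(U,Y_a)\le\E_X[\dm(U,U')\Delta]\le2\gamma\mathsf G\sigma^2 .
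\]
Write $\sigma_a^2:=\E_X\dm^2(Y_a,\mu(Z_a))$ and $v:=\E_X\dm^2(U,\mu(Z_a))$. Since $Y_a'$ is independent of $U$ given the design, \eqref{eq:var} now gives
\[
 \E_X\dm^2(U,Y_a)\ge\sigma_a^2+v-2\gamma\mathsf G\sigma^2 .
\]
Substituting this in \eqref{eq:cat} bounds the quantity in the lemma by $(1-\gamma)^2v+\gamma^2\sigma_a^2+2\gamma^2\mathsf G\sigma^2$. Finally, $\mathsf G\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the good event of Lemma~\ref{lem:walk}. Put $\eta:=d\Lambda\eps^2$ and $\kappa:=c_1\gamma/4$. We use the inequality $(r+\eta)^2\le(1+\kappa)r^2+2\eta^2/\kappa$. For $a\in\Gamma$, Lemma~\ref{lem:interp}, \eqref{eq:avg}, \eqref{eq:weights} and Jensen's inequality give
\[
 \E_X\dm^2\bigl(u_t^\pm(a),\mu(a\pm\eps\xi_a)\bigr)\le(1+\kappa)\sum\nolimits_bq^\pm_{a,b}\,\mathcal E_t(a+\eps b)+2\eta^2/\kappa .
\]
If $a$ is occupied, then \eqref{eq:update}, \eqref{eq:conv} and Lemma~\ref{lem:interp} also give
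\[
 \dm(u_{t+1}(a),\mu(a))\le\tfrac12\dm\bigl([u_t^+(a),Y_a]_\gamma,\mu(Z_a)\bigr)+\tfrac12\dm\bigl(u_t^-(a),\mu(a-\eps\xi_a)\bigr)+\eta .
\]
Combine these bounds with Lemma~\ref{lem:step} and \eqref{eq:kill}. For every $a\in\Gamma$, occupied or not, we obtain
\[
 \mathcal E_{t+1}(a)\le(1+\kappa)^2\mathsf A\mathcal E_t(a)+\zeta,\qquad
 \zeta:=6\eta^2/\kappa+3\gamma^2\mathsf G\sigma^2 .
\]

Iterate this inequality from $(T,0)$, stopping at time zero or when the walk leaves $\Gamma$. At either kind of stopping point, the node lies in the cube and the iterate equals $y_\circ$. The squared error there is at most $L^2$. Let $p_{\rm exit}$ be the probability that the $\mathsf P$-walk from $0$ leaves $\Gamma$ within $T$ steps. Since $(1+\kappa)^{2t}\le e^{c_1\gamma t/2}$,
\[
 \mathcal E_T(0)\le2\zeta\sum_{t\ge0}e^{-c_1\gamma t/2}+2L^2e^{-c_1\gamma T/2}+L^2e^{c_1\gamma T/2}p_{\rm exit}.
\]
We have $(\log n)^2\le\gamma T\le2(\log n)^2$ and, by Condition~\ref{B1}, $T\eps^2\le2(\log n)^{-4}$. The maximal form of Hoeffding's inequality gives
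\[
 p_{\rm exit}\le2d\exp\{-(r_0-\eps)^2/(2T\eps^2)\}\le2d\,e^{-c(\log n)^4}.
\]
The last two terms in the bound for $\mathcal E_T(0)$ are therefore $O(L^2n^{-4})$. The first is at most $C(\eta^2/\gamma^2+\gamma\mathsf G\sigma^2)$, and $\eta/\gamma=d\Lambda h^2$. Using \eqref{eq:crude} on the exceptional design event, we conclude that
\begin{equation}\label{eq:master}
 \E\,\dm^2(\hat m_h(x),m_\oplus(x))\le C\Bigl\{\Lambda^2h^4+\frac{\sigma^2}{N_h}+\frac{L^2+\sigma^2}{n^4}\Bigr\}.
\end{equation}
The theorem follows because $\Lambda\le CL$, $h\ge1/n$ and $N_h\le n$ for large $n$.
\end{proof}

\section{Proof of Uniform Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix a net point. By Theorem~\ref{thm:upper} and Markov's inequality, each block estimate is within $\delta:=C\,\overline r_{n'}^{1/2}$ of the target with probability at least $3/4$. The blocks are independent. By Hoeffding's inequality, more than half of the estimates are within $\delta$, except with probability at most $e^{-J/8}\le n^{-d-2}$.

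On this event, the selected estimate has radius at most $2\delta$. Two majorities intersect, so it is within $3\delta$ of the target. Take a union bound over the $O(n^d)$ net points. Passing from the net to $\cK$ adds at most $L/n$ to the error.
\end{proof}

\section{Proof of the Minimax Rates}

We use the notation of Appendix~\ref{sec:base}.

\begin{proposition}[Indistinguishable models]\label{prop:lower}
Let $R\le\sigma w/(5\sqrt k)$. Let $p:\cK^\rho\to\Pi^D$ and $j:\cK^\rho\to\{0,\dots,Q-1\}^D$ be measurable. Suppose that $p_l(x)\in\Sigma_{j_l(x)}$ for all $l$ and $x$, and that every $p(x)$ satisfies \eqref{eq:rim}. Suppose also that, with probability at least $3/4$,
\begin{equation}\label{eq:count}
 \#\bigl\{i:X^{(i)}\in\cK^\rho,\ j(X^{(i)})\in j_0+\{0,1\}^D\bigr\}\le k\qquad\text{for all }j_0 .
\end{equation}
Then there exist a finite CAT(0) complex $\M$, a point $y_\circ\in\M$, and a finite family of kernels $(P^g)_{g\in G}$ satisfying Condition~\ref{M1}, with the following properties.
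\begin{enumerate}
\item[(i)] Every point of $\M$ is within $\sigma+2\sqrt DR$ of $y_\circ$.
\item[(ii)] The regression function $m^g$ of $P^g$ on $\cK^\rho$ is $p$ followed by an isometric embedding of the convex set $\{\psi\le R\}^D$ that takes the origin to $y_\circ$.
\item[(iii)] For every $x\in\cK$ and every estimator with values in a metric space containing $\M$,
\[
 \frac1{|G|}\sum_{g\in G}\P_g\Bigl\{\operatorname{dist}(\hat m(x),m^g(x))\ge\frac R{4\sqrt D}\Bigr\}\ge\frac14,
\]
where $\P_g$ is the law of the data under $P^g$.
\end{enumerate}
Consequently, every estimator has $\nu$-integrated squared risk at least $R^2/(64D)$ under some $P^g$.
\end{proposition}

\begin{proof}
Define a kernel $P$ into $\B$ as follows. For $x\in\cK^\rho$, let $P_x$ be uniform on the points
\[
 \bigl(p(x),\ \pm\sigma\,\mathbf e_{(j(x),i)}\bigr),\qquad i=1,\dots,2n^2,
\]
where $\mathbf e_\alpha$ are the coordinate vectors of $\R^{\mathcal A}$. For other $x$, let $P_x$ be the point mass at the origin $o$. All these points satisfy $\Phi\le(D-\frac12)R$, because $\sigma w/(10\sqrt k)\ge R/2$.

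Let $E$ be the finite collection of sparse signed sets. Each $C_S$, $S\in E$, is a finite union of polytopes and contains $o$. It is convex by Lemma~\ref{lem:hull}. Triangulate $\B$ so that all the $C_S$ are subcomplexes, and apply Lemma~\ref{lem:reflect}. Write $e_S$ for the involution corresponding to $S$. Put $y_\circ:=\iota_go$, and let $P^g$ be the image of $P$ under $\iota_g$.

Every point of $\B$ is joined to $o$ by a radial segment of length at most $\sigma+2\sqrt DR$, which proves (i). For each $i$, the two displayed points are the ends of a geodesic of length $2\sigma$ with midpoint $(p(x),0)$. Apply \eqref{eq:cat} in $\M$ to the image of each such pair and average over $i$. This shows that $m^g(x)=\iota_g(p(x),0)$, with conditional variance $\sigma^2$. So (ii) and Condition~\ref{M1} hold.

For (iii), draw a sample $(X^{(i)},Y^{(i)})$ in $\cM\times\B$ using $P$. Realize the data under $P^g$ as $(X^{(i)},\iota_gY^{(i)})$. The probability that a label is observed twice is at most $\binom n2/(2n^2)\le1/4$. Thus, with probability at least $1/2$, no label is repeated and \eqref{eq:count} holds.

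On this event, the observed labels and signs form a signed set $S$. It is sparse, since the first components of pairwise adjacent labels lie in some $j_0+\{0,1\}^D$. All responses lie in $C_S$. Hence $g$ and $ge_S$ produce \emph{identical} data, for every $g\in G$. On the other hand, Lemmas~\ref{lem:reflect} and \ref{lem:hull} give
\[
 \dm\bigl(m^g(x),m^{ge_S}(x)\bigr)\ge\frac R{2\sqrt D}.
\]
The pairs $\{g,ge_S\}$ partition $G$. The estimator errs by at least $R/(4\sqrt D)$ for at least one member of each pair. Taking expectations proves (iii). Integrating over $\nu$ gives the last assertion.
\end{proof}

\begin{lemma}[Design counts]\label{lem:count}
Let $1/n\le\delta\le1$ and $Q\le2/\delta$. Suppose that each set $\{x\in\cK^\rho:j(x)\in j_0+\{0,1\}^D\}$ has diameter at most $C\delta$. Suppose also that $n\delta^d\ge1$ under Condition~\ref{D2}, or that $n\delta^d\ge\log n$ under Condition~\ref{D1}. Then, for large $n$, \eqref{eq:count} holds with probability at least $3/4$ for $k=\lceil C'n\delta^d\rceil$, where $C'$ does not depend on $n$ or $\delta$.
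\end{lemma}

\begin{proof}
Under Condition~\ref{D2}, compare the volumes of disjoint balls around the design points. Under Condition~\ref{D1}, each count is binomial with mean at most $C''n\delta^d$. It reaches $k$ with probability at most $(eC''n\delta^d/k)^k$, which is at most $n^{-D-1}$ if $C'$ is large. It suffices to consider $Q^D\le(2n)^D$ values of $j_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound is Theorem~\ref{thm:upper}. For $d\ge3$, the choice $h=(\sigma/L)^{1/3}n^{-1/(3d)}$ gives the stated dependence on $L$ and $\sigma$.

For the lower bound, take a smooth embedding $F:\cM\to\R^D$, which exists by Whitney's theorem. It is bi-Lipschitz on the compact set $\cK^\rho$. After scaling and translation, we may assume on $\cK^\rho$ that $0\le F_l<1$, that $F_l$ is $1$-Lipschitz, and that its Hessian has operator norm at most one.

For a cell width $\delta$ to be chosen, take $k$ from Lemma~\ref{lem:count}, and put
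\[
 h:=\Bigl(\frac{\sigma\delta}{5L\sqrt k}\Bigr)^{1/3},\qquad
 w:=\frac\delta h,\qquad R:=\frac{Lh^2}{\sqrt D},\qquad Q:=\lceil1/\delta\rceil .
\]
Then $R\le Lh^2=\sigma w/(5\sqrt k)$. In polar coordinates on the fan, let
\[
 p_l(x):=\bigl(R,\,F_l(x)/h\bigr),\qquad j_l(x):=\lfloor F_l(x)/\delta\rfloor .
\]
The diameter assumption of Lemma~\ref{lem:count} holds because $F$ is bi-Lipschitz. Our choices of $\delta$ will ensure $h\le1$ and $w\le D^{-1/2}$. Then $\cos(w/2)\ge1-1/(8D)$, which gives \eqref{eq:rim}.

We check Condition~\ref{M2} for $p$. By Proposition~\ref{prop:lower}(ii), it then holds for every $m^g$. The map $p$ lies at distance $\sqrt DR\le L$ from the origin, and its Lipschitz constant is at most $\sqrt DR/h\le L$.

For a segment as in \eqref{eq:smooth}, put $\varphi_\pm:=F_l(\Exp_x(\pm v))/h$ and $\bar\varphi:=(\varphi_++\varphi_-)/2$. Then
\[
 |\varphi_+-\varphi_-|\le2\|v\|/h,\qquad |\bar\varphi-F_l(x)/h|\le\|v\|^2/(2h).
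\]
The midpoint of $(R,\varphi_-)$ and $(R,\varphi_+)$ in the fan has angle $\bar\varphi$ and radius $R\cos(\frac12\min\{|\varphi_+-\varphi_-|,\pi\})$. Its distance from $p_l(x)$ is therefore at most
\[
 \tfrac18R|\varphi_+-\varphi_-|^2+R\,|\bar\varphi-F_l(x)/h|\le R\|v\|^2/h^2 .
\]
Combining the $D$ factors proves \eqref{eq:smooth}. Proposition~\ref{prop:lower} now gives
\begin{equation}\label{eq:lower}
 \mathcal R_n^*\ge\frac{R^2}{64D}=c\,(L\sigma^2)^{2/3}\Bigl(\frac{\delta^2}k\Bigr)^{2/3}.
\end{equation}

It remains to choose $\delta$. For $d\ge2$ under Condition~\ref{D2}, take $\delta=n^{-1/d}$, so that $k\asymp1$. For $d\ge2$ under Condition~\ref{D1}, take $\delta=(\log n/n)^{1/d}$, so that $k\asymp\log n$. In both cases $h$ and $w$ tend to zero polynomially fast.

For $d=1$, take $\delta=c'n^{-1/5}$, so that $k\asymp n\delta$. Then $h\to0$ and $w\le C(c')^{5/6}$, which is at most $D^{-1/2}$ for small $c'$. In each case, \eqref{eq:lower} is of order $\underline r_n$.
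\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
For each large $n$, carry out the preceding construction with $\sigma/\log n$ in place of $\sigma$. The requirements on $h$ and $w$ still hold, and \eqref{eq:lower} loses only a factor $(\log n)^{4/3}$. By Proposition~\ref{prop:lower}(i), the diameters of the resulting complexes $\M_n$ tend to zero.

Glue all the $\M_n$ at their reference points to form $\M^*$. This space is compact. Any three points lie in a convex union of at most three of the $\M_n$, so $\M^*$ is Hadamard by Reshetnyak's theorem. By \eqref{eq:cat}, the Fr\'echet means of our kernels are the same in $\M^*$ as in $\M_n$. Proposition~\ref{prop:lower}(iii) applies to estimators with values in $\M^*$ and gives the lower bound. Theorem~\ref{thm:upper} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
For the upper bound, use \eqref{eq:master} with $\Lambda=0$ and $h=(\log n)^{-3}$.

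For the lower bound, let $D:=d$, and choose $\delta$ and $k$ as in the proof of Theorem~\ref{thm:minimax}. Put $w:=\delta$, $Q:=\lceil1/\delta\rceil$ and $R:=\sigma w/(5\sqrt k)$. The fan has total angle at most $2$, so it is a convex sector of the plane.

Let $F:\R^d\to\R^d$ be an invertible affine map with $0\le F_l\le(8d)^{-1/2}$ on $\cK^\rho$. In Cartesian coordinates, define
\[
 p_l(x):=\frac{R}{\sqrt{1+1/(8d)}}\,\bigl(1,F_l(x)\bigr),\qquad
 j_l(x):=\bigl\lfloor w^{-1}\arctan F_l(x)\bigr\rfloor .
\]
Then $(1-\frac1{16d})R\le\|p_l(x)\|\le R$, so \eqref{eq:rim} holds once $w^2\le1/(2d)$. The diameter assumption of Lemma~\ref{lem:count} also holds. The map $p$ is affine, and it satisfies Condition~\ref{M2} for large $n$ because $R\to0$. Proposition~\ref{prop:lower} gives $\mathcal R_n^{\rm aff}\ge c\,\sigma^2\delta^2/k$. This is of order $n^{-2/d}$ under Condition~\ref{D2}, and of order $n^{-2/d}(\log n)^{-1+2/d}$ under Condition~\ref{D1}.
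\end{proof}

\begin{thebibliography}{99}

\bibitem[Bridson and Haefliger(1999)]{BH99}
Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.

\bibitem[Brunel and Serres(2025)]{BS25}
Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069.

\bibitem[Burago et al.(1998)]{BFK98}
Burago, D., Ferleger, S. and Kononenko, A. (1998). Uniform estimates on the number of collisions in semi-dispersing billiards. \emph{Annals of Mathematics} 147, 695--708.

\bibitem[Chen and M\"uller(2022)]{CM22}
Chen, Y. and M\"uller, H.-G. (2022). Uniform convergence of local Fr\'echet regression with applications to locating extrema and time warping for metric space valued trajectories. \emph{Annals of Statistics} 50, 1573--1592.

\bibitem[Davis(1983)]{Davis83}
Davis, M. W. (1983). Groups generated by reflections and aspherical manifolds not covered by Euclidean space. \emph{Annals of Mathematics} 117, 293--324.

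\bibitem[Dvoretzky and Erd\H{o}s(1951)]{DE51}
Dvoretzky, A. and Erd\H{o}s, P. (1951). Some problems on random walk in space. \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 353--367.

\bibitem[Escande(2024)]{Esc24}
Escande, P. (2024). On the concentration of the minimizers of empirical risks. \emph{Journal of Machine Learning Research} 25.

\bibitem[Hsu and Sabato(2016)]{HS16}
Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research} 17(18), 1--40.

\bibitem[Im and Jeon(2026)]{IJ26}
Im, C. J. and Jeon, J. M. (2026). Local Fr\'echet regression with Riemannian predictors. arXiv:2607.24293.

\bibitem[Im and Kurisu(2026)]{IK26}
Im, C. J. and Kurisu, D. (2026). Robust local Fr\'echet regression: Nonasymptotic theory and minimax optimality. arXiv:2610.23757.

\bibitem[Lin and M\"uller(2021)]{LM21}
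Lin, Z. and M\"uller, H.-G. (2021). Total variation regularized Fr\'echet regression for metric-space valued data. \emph{Annals of Statistics} 49, 3510--3533.

\bibitem[Otto(2012)]{Otto12}
Otto, M. (2012). Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{Journal of the ACM} 59(1).

\bibitem[Otto(2020)]{Otto20}
Otto, M. (2020). Acyclicity in finite groups and groupoids. arXiv:1806.08664.

\bibitem[Petersen and M\"uller(2019)]{PM19}
Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Annals of Statistics} 47, 691--719.

\bibitem[Sch\"otz(2022)]{Sch22}
Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \emph{Electronic Journal of Statistics} 16, 4679--4741.

\bibitem[Sch\"otz(2026)]{Sch26}
Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.

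\bibitem[Stone(1980)]{Stone80}
Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.

\bibitem[Sturm(2003)]{Sturm03}
Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics} 338, 357--390.

\bibitem[Sturm(2005)]{Sturm05}
Sturm, K.-T. (2005). A semigroup approach to harmonic maps. \emph{Potential Analysis} 23, 225--277.

\end{thebibliography}

\end{document}
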